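# Multiserver SRPT Is Within a Universal Constant of Optimal in the M/G/k Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the M/G/k queue with known job sizes and free preemption and migration. We prove that the mean response time of multiserver SRPT is at most an absolute constant times the optimum. One constant works for every number of servers $k$, every load $\rho<1$ and every job size distribution. The best uniform ratio that follows from earlier bounds has order $\min\{k,\,1+\log\frac1{1-\rho}\}$.

The result also determines the optimal mean response time up to an absolute constant, and shows that the lower bounds of Wang and Grosof are tight up to such a constant. The proof studies how many servers are idle at once when only jobs below a size cutoff are admitted. The constant it produces is large, and we do not compute it.

## 1. Introduction

On one server, the Shortest Remaining Processing Time policy (SRPT) minimizes mean response time [9]. Its natural extension to $k$ servers, SRPT-$k$, serves the $k$ jobs of least remaining size. For fixed $k$, and under a tail condition on job sizes, SRPT-$k$ is asymptotically optimal in heavy traffic [4]. It is not exactly optimal at any load [3], and its performance at intermediate loads has been posed as an open problem [2].

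Wang and Grosof [12] asked how much a better policy could gain. They proved new lower bounds on the mean response time of every policy, and compared them with simulations of SRPT-$k$ for up to five servers. Their work leaves a basic question unanswered.

> *Can the gap between SRPT-$k$ and these lower bounds be an arbitrarily large factor?*

For adversarial arrivals, SRPT-$k$ can be worse than the offline optimum by an arbitrarily large factor [7]. We prove that this cannot happen in the M/G/k.

### 1.1. Challenges in bounding SRPT-$k$

Jobs of size at most $x$ leave some capacity unused, and larger jobs are served with that capacity. Its mean is known exactly, but its distribution is not. One server may be free often, or many servers may be free rarely. In the second case the larger jobs can use the capacity only after many of them have accumulated.

Existing analyses allow all $k$ servers to be free at once. They therefore charge order $k$ extra jobs each time the spare capacity halves, for a total of order $k\log\frac1{1-\rho}$. A constant ratio requires showing that this charge cannot be incurred repeatedly. The difficulty is that it depends on the state of the queue during very rare idle periods.

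### 1.2. Our contributions

We prove that, for all $k$, all $\rho<1$ and all job size distributions,
$$\mathbb E[T^{\text{SRPT-}k}]\le C\max\{\text{mean service time},\ \text{mean response time of resource-pooled SRPT}\},$$
where $C$ is an absolute constant (Theorem 4.1). Both quantities on the right are lower bounds for every policy, including policies that know future arrivals.

### 1.3. Improvement upon prior results

Write $N$ for the number of jobs, and SRPT-1 for SRPT on one server with the combined speed of all $k$. The closest prior result is
$$\mathbb E[N^{\text{SRPT-}k}]\le \mathbb E[N^{\text{SRPT-1}}]+O\Big(k\log\frac1{1-\rho}\Big);$$
see [4, 11] and [5, Theorem 4.1]. Every policy has $\mathbb E[N]\ge k\rho$, and $\mathbb E[N^{\text{SRPT-1}}]\ge\log\frac1{1-\rho}$ [13]. Together these give a ratio of order $\min\{k,1+\log\frac1{1-\rho}\}$.

This guarantee is unbounded even for a fixed Pareto distribution with tail index in $(1,2)$, where $\mathbb E[N^{\text{SRPT-1}}]$ grows only logarithmically [8]. Our bound has no dependence on $k$, $\rho$ or the distribution.

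### 1.4. Outline of paper

- Section 2 reviews prior work.
- Section 3 defines the model and the truncated systems.
- Section 4 states the main results and outlines the proof.
- Section 5 develops coupling tools for SRPT-$k$.
- Section 6 limits the cutoffs at which many servers are idle together.
- Section 7 bounds mean relevant work and proves the main theorem.
- Sections 8 and 9 discuss limitations and open problems.

## 2. Prior Work

### 2.1. Multiserver SRPT

Leonardi and Raz [7] showed that the worst-case ratio of SRPT-$k$ is logarithmic in the smaller of two quantities: the number of jobs per server, and the ratio of largest to smallest size. The ratio becomes constant if SRPT-$k$ is given faster servers [1]. We use no extra speed.

The stochastic analysis began with Grosof, Scully and Harchol-Balter [4]. Grosof and Hurtado-Lange [3] beat SRPT-$k$ at every load by coupling sorted vectors of remaining sizes. Our Lemma 5.1 uses the same ordering of states.

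### 2.2. Relevant work and lower bounds

The Work Integral Number Equality (WINE) and the multiserver work decomposition are due to Scully, Grosof and Harchol-Balter [11]. Lemma 7.1 is a form of that decomposition.

Wang and Grosof [12] used WINE to obtain the MixEx, ISQ and ISQ-Recycling lower bounds. We take MixEx as our benchmark. We also follow them in comparing relevant work with the work of a queue that admits only small jobs.

### 2.3. Inequalities for Poisson processes

We use two standard facts about a Poisson process $\Pi$ with intensity measure $dp$ [6, Theorems 4.1 and 20.4].

- *Mecke's formula:* $\mathbb E[F(\Pi)\sum_{p\in\Pi}h(p)]=\int h(p)\,\mathbb E[F(\Pi+\delta_p)]\,dp$ for $F,h\ge0$.
- *Harris's inequality:* two square-integrable functions of $\Pi$ that are both nondecreasing under the addition of points have nonnegative covariance.

Step 4 of Lemma 6.5 includes a Poisson concentration bound of a standard type; compare [14].

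## 3. Model

### 3.1. Queueing model and notation

There are $k\ge2$ servers of speed $1$. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S>0$ and are known on arrival. The load is $\rho=\lambda\mathbb E[S]/k<1$. A job uses at most one server at a time, and preemption and migration are free. SRPT-1 runs on a single server of speed $k$. The convention of [12], with servers of speed $1/k$, only rescales time.

For a policy $\pi$ started empty, put $\mathbb E[N^\pi]=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[N^\pi(t')]\,dt'$. As in Little's law, put $\mathbb E[T^\pi]=\mathbb E[N^\pi]/\lambda$.

A job is *$u$-relevant* if its remaining size is at most $u$. A larger job *recycles* at $u$ when its remaining size reaches $u$. For any state, define:

- $n(u)$, the number of jobs of remaining size greater than $u$, so that $N=n(0)$;
- $W_u$, the total remaining size of the $u$-relevant jobs, and $W$, the total work;
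- $M=(k-N)^+$, the number of idle servers under SRPT-$k$;
- $M_u=(k-N+n(u))^+$, the number of servers not serving a $u$-relevant job.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $x\wedge y=\min\{x,y\}$.

### 3.2. WINE and the MixEx bound

Summing over jobs gives
$$\int_y^\infty \frac{W_u}{u^2}\,du=n(y)+\frac{W_y}{y}=\frac1y\int_0^y n(u)\,du. \tag{3.1}$$
Letting $y\downarrow0$ gives the WINE identity $N=\int_0^\infty W_u u^{-2}du$. Define
$$\varepsilon(u)=k-\lambda\mathbb E[S;S\le u],\qquad \sigma^2(u)=\lambda\mathbb E[(S\wedge u)^2],$$
$$\ell(u)=\max\{0,-\log\varepsilon(u)\},\qquad b(u)=\sigma^2(u)e^{\ell(u)},\qquad A=\int_0^\infty\frac{b(u)}{u^2}\,du .$$

The mean $u$-relevant work is $\sigma^2(u)/2$ in the M/G/$\infty$ queue, and $\sigma^2(u)/(2\varepsilon(u))$ under SRPT-1 [10, 12]. The larger of the two is $b(u)/2$. The MixEx bound of [12] is therefore $T_{\rm MixEx}=A/(2\lambda)$, and
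$$\max\{\mathbb E[S],\mathbb E[T^{\text{SRPT-1}}]\}\le T_{\rm MixEx}\le\mathbb E[S]+\mathbb E[T^{\text{SRPT-1}}]. \tag{3.2}$$
In particular $A\ge2k\rho$.

We also use the following bound, which holds on every arrival sequence [4, Lemma 5.2]:
$$W_u^{\text{SRPT-}k}\le W_u^{\text{SRPT-1}}+ku. \tag{3.3}$$

### 3.3. Truncated systems

Call $S$ *regular* if it has a density and compact support in $(0,\infty)$. This subsection and Sections 5–7 assume regularity. Section 7.4 removes the assumption.

The input is a Poisson process of points $(t,s)$, each representing a job of size $s$ that arrives at time $-t$. The *$x$-system* is SRPT-$k$ run on the jobs of original size at most $x$. A superscript $x$ denotes its stationary state at time $0$. A superscript $x,t$ denotes its state at time $0$ when it starts empty at time $-t$. For large $x$, the $x$-system is the full system.

By (3.3), all these systems are empty whenever the pooled queue has been idle for $k$ times the largest job size. So they regenerate together, and the stationary quantities have all moments. The system started at $-t$ agrees with the stationary one for all large $t$.

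Balancing work gives $\mathbb E[M^x]=\varepsilon(x)$. Put
$$H_x(K)=\mathbb E[(M^x-K)^+].$$
Let $L=\ell(\infty)$. If $L>0$, let $x_0$ be the least solution of $\varepsilon(x_0)=1$. Otherwise let $x_0=\infty$. If $x_0<\infty$, then $\rho>1/2$ and hence $k\le A$.

## 4. Main Results

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $k\ge2$, every job size distribution and every arrival rate with $\rho<1$,*
$$\mathbb E[T^{\text{SRPT-}k}]\le C\,T_{\rm MixEx}\le 2C\max\{\mathbb E[S],\mathbb E[T^{\text{SRPT-1}}]\}.$$

*Proof deferred to Section 7.4.*

**Corollary 4.2.** *In the same setting, $\mathbb E[T^{\text{SRPT-}k}]\le2C\,\mathbb E[T^\pi]$ for every policy $\pi$, even one that knows all future arrivals. The optimal mean response time is within a factor $2C$ of $\max\{\mathbb E[S],\mathbb E[T^{\text{SRPT-1}}]\}$. It is at most $C$ times each of the MixEx, ISQ and ISQ-Recycling bounds of [12].*

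*Proof.* On every sample path, $N^\pi$ is at least the number of jobs in the infinite-server queue. It is also at least the number under SRPT-1, because the pooled server can simulate $\pi$ [9]. The ISQ and ISQ-Recycling bounds are at least MixEx by definition. ∎

### 4.1. Proof outline

By WINE, it suffices to show that $\int\mathbb E[W_u]u^{-2}du\lesssim A$. Cutoffs below $x_0$ are handled directly in Lemma 7.2. If $x_0<\infty$, put
$$u_j=2^jx_0,\qquad Z_j=\sup_{x\ge x_0}\frac{\mathbb E[W^x_{u_j}]}{u_j},\qquad Z=A+\sum_{j\ge0}Z_j .$$
Regularity makes $Z$ finite. We prove that $Z\lesssim R^{5/4}A+R^{-1/4}Z$ for every $R\ge1$, and then take $R$ large.

*Width.* Informally, a cutoff $x$ has width $K$ if a fixed fraction of the idle capacity of the $x$-system comes with more than $K$ servers idle. Section 7 shows that each unit increase of $\ell$ contributes about one width to $Z$, beyond what $A$ covers.

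*A wide cutoff has a lasting cost.* The number of jobs contains an independent Poisson component. Because of it, reducing the idle capacity by a factor $e^{D}$ after a cutoff of width $K$ takes at least order $\min\{KD,k/K\}$ jobs. This gives a lower bound on $Z$.

*Wide cutoffs cannot be dense.* Each cutoff of width $K$ causes about $K$ larger jobs to accumulate. At a later wide cutoff, the idle periods leave room for only about $k/K$ such jobs. Unless $A$ is locally large, clearing the accumulated jobs is too unlikely an event to account for those idle periods.

Together these facts show that the widths not covered by $A$ add up to a small fraction of $Z$.

## 5. Coupling Tools for SRPT-$k$

**Lemma 5.1.** *Consider two SRPT-$k$ systems with the same arrivals after time $0$.*

*(a) If $n\le n'+c$ at time $0$ for an integer $c\ge0$, then this holds at all later times. Hence inserting $c$ extra jobs, at any times, raises each $n(u)$ by between $0$ and $c$.*

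*(b) If $n\le n'$ at time $0$, then $W'(t)-W(t)+\int_0^t(M-M')=W'(0)-W(0)$.*

*(c) For $y\le x$, we have $W^y\le W^x_y$, $\;N^y+n^x(y)\le N^x$, and $M^x\le M^x_y\le M^y$.*

*Proof.* List the remaining sizes as $r_1\ge r_2\ge\cdots$, padded with zeros. The relation $n\le n'+c$ says that $r_{i+c}\le r_i'$ for all $i$. Without arrivals, job $i$ starts when job $i+k$ finishes, so
$$r_i(t)=\big(r_i-(t-r_{i+k}-r_{i+2k}-\cdots)^+\big)^+ .$$
This map is monotone and commutes with shifts of the index. A common arrival adds the same indicator function to $n$ and $n'$. This proves (a).

Part (b) holds because work drains at rate $k-M$. For (c), the $y$-relevant jobs of the $x$-system form an SRPT-$k$ system. It receives the input of the $y$-system together with the recycled jobs, so (a) applies. ∎

Let $B^y$ count the input points with $0\le t<s\le y$. This is a Poisson variable of mean $k-\varepsilon(y)$. Put $V^y=k-B^y$.

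**Lemma 5.2.** *For $y\le x$, the variable $N^x-B^y$ is nonnegative and independent of $B^y$. For $K>0$,*
$$\mathbb E[V^y(M^x-K)^+]\le\varepsilon(y)H_x(K)+k\varepsilon(x)/K. \tag{5.1}$$

*Proof.* At time $-t$, call a job *late* if its remaining size exceeds $t$. A late job stays late, and every job that is not late has priority over it. So late jobs have no effect on departures up to time $0$. The jobs counted by $B^y$ are late on arrival. Hence $N^x-B^y$ is a nonnegative function of the other input points.

Adding one such job lowers $(M^x-K)^+$ by at most $\mathbf 1\{M^x>K\}$. Mecke's formula gives
$$\mathbb E[B^y(M^x-K)^+]\ge(k-\varepsilon(y))H_x(K)-k\,\mathbb P(M^x>K).$$
Finally, $\mathbb P(M^x>K)\le\varepsilon(x)/K$. ∎

Let $\mathcal G$ be the event that $V^u\le\varepsilon(u)+k^{0.6}$ for all $u$. Doob's inequality and the Poisson Laplace transform give $\mathbb P(\mathcal G^c)\le\exp(-k^{0.2}/2)$. We have $M^x_v\le M^v\le(V^v)^+$ and $\int_0^u\varepsilon\le\sigma^2(u)+u\varepsilon(u)$. Hence, on $\mathcal G$,
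$$\int_0^uM^x_v\,dv\le\sigma^2(u)+u\big(\varepsilon(u)+k^{0.6}\big)\qquad(u\le x). \tag{5.2}$$

**Lemma 5.3.** *Let $y\le x$. Let $f$ and $g$ be $1$-Lipschitz, with $f$ nondecreasing and $g(0)=0$. Let $G=\sum_ig(r_i)$, summed over the jobs of the $x$-system. Then $\operatorname{Cov}(f(M^y),G)\le\sigma^2(y)$.*

*Proof.* Let $G_t$ be the same sum for the system started at $-t$. Since $G_t=\int g'(u)n^{x,t}(u)\,du$, Lemma 5.1(a,b) shows that adding a job of size $s$ changes $G_t$ by at most $s$.

Let $\Sigma_t$ be the total size of the jobs of size at most $y$ that arrive in $[-t,0]$. Then $G_t+\Sigma_t$ is nondecreasing in the points of size at most $y$. The variable $f(M^y)$ is nonincreasing in those points and depends on no others. Harris's inequality, applied conditionally on the other points, gives
$$\operatorname{Cov}(f(M^y),G_t)\le-\operatorname{Cov}(f(M^y),\Sigma_t).$$
By Lemma 5.1(b), an added job of size $s$ lowers the time integral of $M^y$ by at most $s$. Mecke's formula and stationarity therefore bound the right side by $\lambda\mathbb E[S^2;S\le y]$. Let $t\to\infty$. ∎

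The next lemma compares two truncated systems up to a small error in idle capacity.

**Lemma 5.4.** *Let $y<x$ and $0<\gamma\le1$. There are random variables $M'$ and $U$, where $U\ge0$ is an integer-valued nondecreasing function of the input, such that*
$$0\le M'\le M^y,\qquad \mathbb E[M^y-M']\le\gamma\varepsilon(y),\qquad k-N^x\ge M'-U\ \text{ on }\{M'>0\},$$
$$\mathbb E[U]\le\min\Big\{\frac{\mathbb E[W^x-W^y]}{\gamma y},\ \int_{\gamma y}^\infty\frac{\mathbb E[W^x_u]}{u^2}\,du\Big\}.$$

*Proof.* Start an auxiliary system at time $-t$, and give it the later arrivals of size at most $y$. Let $M'$ be its number of idle servers at time $0$. We consider two initial states.

1. The state of the $x$-system. Put $c=0$ and $w=\mathbb E[W^x-W^y]$.
2. The state of the $y$-system, plus copies of the $\gamma y$-relevant jobs of the $x$-system. Let $c$ be the value of $n^x(\gamma y)$ at time $-t$, and put $w=\mathbb E[W^x_{\gamma y}]$.

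In both cases $n^y\le n'$ and $n^x\le n'+c$ initially, and $w$ is the mean excess work over the $y$-system. By Lemma 5.1(b) and stationarity, $\int_0^\infty\mathbb E[M^y-M']\,dt\le w$. So we may fix $t\le w/(\gamma\varepsilon(y))$ with $\mathbb E[M^y-M']\le\gamma\varepsilon(y)$.

Let $U$ be $c$ plus the number of arrivals in $[-t,0]$ with size in $(y,x]$. By Lemma 5.1(a), $U$ is nondecreasing in the input and $N^x\le N'+U$. Those arrivals have rate at most $\varepsilon(y)/y$, so $\mathbb E[U]\le\mathbb E[c]+w/(\gamma y)$. Apply (3.1) in the second case, and choose the better case. ∎

## 6. Wide Cutoffs Are Rare

Assume $x_0<\infty$ and fix $\beta\in(0,1/2]$. We write $X\lesssim_\beta Y$ if $X\le C\beta^{-p}Y$ for absolute constants $C$ and $p$.

Call $(y,K)$ *wide* if $y\ge x_0$, $K>0$ and $H_y(K)\ge\beta\varepsilon(y)$. Lowering $K$ preserves this property. Since $V^y>K$ whenever $M^y>K$, (5.1) gives $K\le1+k/(\beta K)$. So every wide pair satisfies
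$$K^2\le4k/\beta. \tag{6.1}$$

Put $D_0=2\log(4/\beta)$. Call $x_0\le y_1<\dots<y_m$ *separated* if $\ell(y_{i+1})-\ell(y_i)\ge D_0$ for all $i<m$, and $L-\ell(y_m)\ge D_0$. For a member $y$ of such a family, let $y^+$ be the least solution of $\varepsilon(y^+)=\beta\varepsilon(y)/4$. The local share of $A$ at $y$ is
$$a(y)=\int_y^\infty\frac{b(u\wedge y^+)}{u^2}\,du .$$
Then $b(y)/y\le a(y)\le b(y^+)/y$. Also $b(u)\ge\int_y^us\,d\ell(s)$ for $u\ge y$, so $a(y)\ge\ell(y^+)-\ell(y)>1$.

**Proposition 6.1.** *Suppose $y_1,\dots,y_m$ are separated and each $(y_i,K_i)$ is wide. For every $R\ge1$,*
$$\sum_iK_i\max\{1,K_i/a(y_i)\}^{1/4}\lesssim_\beta R^{5/4}A+R^{-1/4}Z .$$

*Proof deferred to Section 6.3.*

### 6.1. The cost that follows a wide cutoff

For $x_0\le y<x$, define
$$\Phi(y,x)=\min\Big\{\frac{\mathbb E[W^x-W^y]}y,\ \int_y^\infty\frac{\mathbb E[W^x_u]}{u^2}\,du\Big\}.$$
For any collection of disjoint intervals $(y,x]$,
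$$\sum\Phi(y,x)\lesssim Z. \tag{6.2}$$
Indeed, for the intervals inside $(u_j,u_{j+1})$, the first terms of the minimum sum to at most $2Z_{j+1}$. For an interval containing exactly $u_i,\dots,u_j$, the second term is at most $2(Z_i+\dots+Z_{j+1})$. Each index occurs in at most two such sums.

**Lemma 6.2.** *Let $(y,K)$ be wide with $K\ge K_0:=32/\beta$. If $D=\ell(x)-\ell(y)\ge D_0$, then $\min\{KD,k/K\}\lesssim_\beta\Phi(y,x)$.*

*Proof.* Take $M'$ and $U$ from Lemma 5.4 with $\gamma=\beta/4$. By (3.1), $\mathbb E[U]\le\Phi(y,x)/\gamma$. Put
$$f=(M^y-K)^+,\qquad H=\mathbb E[f],\qquad v=\frac{8k}{\beta K}\le\frac k4,\qquad u=\lfloor4\mathbb E[U]\rfloor .$$
If $u>v$, then $\mathbb E[U]\ge k/K$ and we are done. So assume $u\le v$.

Since $K<k$, (5.1) and Markov's inequality give $\mathbb E[f;V^y>v]\le H/4$. Harris's inequality gives $\mathbb E[fU]\le H\,\mathbb E[U]$, so $\mathbb E[f;U>u]\le H/4$. Also $M'\ge f-(M^y-M')$ and $\mathbb E[M^y-M']\le H/4$. Therefore
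$$\mathbb E[M';\,V^y\le v,\ U\le u]\ge H/4\ge\beta\varepsilon(y)/4 .$$

Let $\pi$ be the probability mass function of $B^y$. By the independence in Lemma 5.2, we may shift $B^y$ by $u$:
$$\varepsilon(x)=\mathbb E[(k-N^x)^+]=\mathbb E\Big[(k-N^x+u)^+\,\frac{\pi(B^y-u)}{\pi(B^y)}\Big].$$
On $\{V^y\le v\}$ the ratio is at least $(1-2v/k)^u\ge e^{-4uv/k}$. On $\{U\le u\}$ we have $(k-N^x+u)^+\ge M'$. It follows that $e^{-D}\ge(\beta/4)e^{-4uv/k}$. Since $D\ge D_0$, we get $D/2\le4uv/k=32u/(\beta K)$. ∎

**Lemma 6.3.** *In the setting of Proposition 6.1, put $\ell_i=\ell(y_i)$ and*
$$E_K=\bigcup_{i:K_i\ge K}[\ell_i,\ell_i+k/K^2].$$
*Then $\sum_KK|E_K|\lesssim_\beta Z$, where the sum is over powers of two $K\ge K_0$ and $|\cdot|$ is Lebesgue measure.*

*Proof.* Discard the indices with $K_i<K_0$. The parts of the sets $E_K$ beyond $L$ contribute at most $\sum_Kk/K\le k\le Z$.

For $\ell_1\le t\le L$, put
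$$\Theta(t)=\min_{i:\ell_i\le t}\,(k/K_i^2+t-\ell_i).$$
If $t\in E_K$, then $\Theta(t)\le2k/K^2$. Hence
$$\sum_KK\mathbf 1\{t\in E_K\}\le2\sqrt{2k/\Theta(t)}\;\mathbf 1\{\Theta(t)\le2k/K_0^2\}.$$

The minimizing index can change only at a point $\ell_i$, and it then becomes $i$. So $[\ell_1,L)$ splits into intervals $[\ell_i,\ell_i+D)$ with $D\ge D_0$, on each of which $i$ is a minimizer.

On such an interval put $D'=D\wedge(2k/K_0^2)$. The integral of the right side over the interval is $\lesssim\min\{K_iD',\sqrt{kD'}\}$. Apply Lemma 6.2 with $K=K_i\wedge\sqrt{2k/D'}\ge K_0$. It shows that this minimum is $\lesssim_\beta\Phi(y_i,x)$, where $x$ is the cutoff that ends the interval. Sum using (6.2). ∎

### 6.2. Wide cutoffs cannot be dense

Fix $K>0$. The function $z/\varepsilon(z)$ is continuous and strictly increasing. For $j\in\mathbb Z$, define
$$\frac{z_j}{\varepsilon(z_j)}=2^j,\qquad\kappa=\frac K{2\log(8/\beta)},\qquad t_j=\kappa2^j,\qquad X_j=W^{z_j,t_j}.$$
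By Lemma 5.1, $X_j$ is nondecreasing in $j$. The next lemma shows that a wide cutoff causes work to build up within these finite time windows.

**Lemma 6.4.** *If $(y,K)$ is wide and $L-\ell(y)\ge D_0$, then*
$$\sum_{j:\,y<z_j\le y^+}\frac{\mathbb E[X_j-X_{j-1}]}{z_j}\ge\frac{\beta\kappa}4 .$$

*Proof.* Write $\varepsilon_j=\varepsilon(z_j)$, and note that $\varepsilon_j>\varepsilon_{j-1}/2$. Let $p$ be the last index with $z_p\le y$. Let $q$ be the first index with $\varepsilon_q\le\beta\varepsilon(y)/2$. Then $z_q<y^+$ and $\varepsilon_p/\varepsilon_q\le8/\beta$.

For $p<j\le q$, let $U_j$ count the arrivals in $[-t_j,0]$ with size in $(z_{j-1},z_j]$. Its mean satisfies
$$\nu_j\le t_j\frac{\varepsilon_{j-1}-\varepsilon_j}{z_{j-1}}\le2\kappa\log\frac{\varepsilon_{j-1}}{\varepsilon_j},$$
so $\sum_j\nu_j\le K$.

Put $e_j=\mathbb E[M^{z_j,t_j}-M^{z_j}]$, the mean of a nonnegative variable. By Lemma 5.1(a), $M^{z_j,t_j}\ge M^{z_{j-1}}-U_j$, and the two variables on the right are independent. Jensen's inequality gives, for $v\ge0$,
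$$H_{z_{j-1}}(v+\nu_j)\le\mathbb E[(M^{z_j,t_j}-v)^+]\le H_{z_j}(v)+e_j .$$
Iterating gives $\beta\varepsilon(y)\le H_{z_p}(K)\le\varepsilon_q+\sum_je_j$. Hence $\sum_je_j\ge\beta\varepsilon(y)/2$.

Finally, $\mathbb E[W^{z,t}]=\int_0^t(\mathbb E[M^{z,t'}]-\varepsilon(z))\,dt'$, and the integrand is nonincreasing. Therefore
$$e_jt_j/2\le\mathbb E[W^{z_j,t_j}-W^{z_j,t_{j-1}}]\le\mathbb E[X_j-X_{j-1}].$$
Since $t_j\ge\kappa z_j/\varepsilon(y)$, the claim follows. ∎

**Lemma 6.5.** *Let $R\ge1$ and let $y_1,\dots,y_m$ be separated. Suppose every $(y_i,K)$ is wide, every $a(y_i)\le K/R$, and $\ell(y_m)-\ell(y_1)\le Rk/K^2$. Then $mK\lesssim_\beta k/K$.*

*Proof.* Put $y=y_1$, $x=y_m$ and $\alpha=K/R$. By (6.1), $1\le\alpha\le K\lesssim_\beta k/K$. So we may assume $m\ge2$.

*Step 1: a functional with large mean.* Consider the indices $j$ with $z_j\in\bigcup_{i<m}(y_i,y_i^+]$. For each dyadic interval $(2^{d-1},2^d]$ that contains such a $z_j$, let $p_d$ and $q_d$ be the first and last such indices. Define
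$$G=\sum_d2^{-d}(X_{q_d}-X_{p_d-1}).$$
By Lemma 6.4, $\mathbb E[G]\ge(m-1)\beta\kappa/8$.

*Step 2: $G$ is small during the wide idle periods at $x$.* Let $\mathbb Q$ have density $(M^x-K)^+/H_x(K)$ with respect to $\mathbb P$. By Lemma 5.1, $X_j\le W^x_u$ whenever $z_j\le u\wedge x$. So
$$G\le\sum_{j:\,y<z_j\le x}\frac{X_j-X_{j-1}}{z_j}\le\int_y^\infty\frac{W^x_u}{u^2}\,du=\frac1y\int_0^yn^x(u)\,du .$$
When $M^x>0$, we have $n^x(u)\le N^x-N^u\le V^u$. By (5.1),
$$\mathbb E_{\mathbb Q}[G]\le\frac1y\int_0^y\varepsilon(u)\,du+\frac k{\beta K}\le1+\alpha+\frac k{\beta K}\lesssim_\beta\frac kK. \tag{6.3}$$

*Step 3: the effect of one job.* By Lemma 5.1(a,b), adding a point $(t,s)$ changes $G$ by at most
$$h(t,s)=\sum_d2^{-d}s\,\mathbf 1\{s\le z_{q_d},\ 0\le t\le t_{q_d}\}.$$
This sum is at most twice its largest term. Thus $h\le2$ and $h\le2s/y$. Integrating against the input intensity,
$$\int h^2\le4\sum_d4^{-d}\sigma^2(z_{q_d})\,t_{q_d}\le4\kappa\sum_d\frac{b(z_{q_d})}{z_{q_d}}\le16\kappa(m-1)\alpha .$$
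For the last step, note that $b(z)/z\le2\int_z^{2z}b(u\wedge y_i^+)u^{-2}du$ when $z\in(y_i,y_i^+]$. The intervals $[z_{q_d},2z_{q_d}]$ cover each point at most twice.

*Step 4: tilting.* For $0\le\theta\le1/2$, let $\mathbb P_\theta$ have density proportional to $e^{-\theta G}$. Let $\Sigma$ be the sum of $h$ over the input points. Let $\mathbb P^\pm$ be the Poisson laws obtained by multiplying the intensity by $e^{\pm\theta h}$.

The density of $\mathbb P_\theta$ with respect to $\mathbb P^-$ is proportional to $e^{\theta(\Sigma-G)}$, which is nondecreasing. Its density with respect to $\mathbb P^+$ is proportional to $e^{-\theta(\Sigma+G)}$, which is nonincreasing. By Harris's inequality,
$$\mathbb E^-[F]\le\mathbb E_\theta[F]\le\mathbb E^+[F]\quad\text{for nondecreasing }F. \tag{6.4}$$

Apply the left inequality to $G+\Sigma$, which falls by at most $2h$ when a point is removed. Apply the right inequality to $\Sigma$. Since $\mathbb P^-$ is a thinning of $\mathbb P$,
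$$\mathbb E_\theta[G]\ge\mathbb E[G]-2\int h(1-e^{-\theta h})-\int h(e^{\theta h}-1)\ge\mathbb E[G]-5\theta\int h^2 .$$
Now fix $\theta=\beta/(1280\alpha)$. The derivative of $\log\mathbb E[e^{-\theta G}]$ is $-\mathbb E_\theta[G]$. Integrating from $0$ gives
$$\log\mathbb E[e^{-\theta G}]\le-\theta(m-1)\beta\kappa/16. \tag{6.5}$$

The variable $M^y$ is nonincreasing. By (6.4), $\mathbb E_\theta[M^y]$ is at most its mean when each job, at any time, is kept with probability $e^{-2\theta s/y}$. That thinned system is stationary, so balancing work gives
$$\mathbb E_\theta[M^y]\le k-\lambda\mathbb E[Se^{-2\theta S/y};S\le y]\le\varepsilon(y)+\frac{2\theta\sigma^2(y)}y\le2\varepsilon(y). \tag{6.6}$$
The last step uses $\sigma^2(y)/y\le\alpha\varepsilon(y)$.

*Step 5: conclusion.* The density of $\mathbb Q$ is at most $M^y/(\beta\varepsilon(x))$. By Jensen's inequality and (6.6),
$$e^{-\theta\mathbb E_{\mathbb Q}[G]}\le\frac{\mathbb E[M^ye^{-\theta G}]}{\beta\varepsilon(x)}\le\frac{2\varepsilon(y)}{\beta\varepsilon(x)}\,\mathbb E[e^{-\theta G}].$$
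Combining this with (6.3) and (6.5),
$$\frac{(m-1)\beta\kappa}{16}\le\mathbb E_{\mathbb Q}[G]+\frac{\log(2/\beta)+Rk/K^2}\theta\lesssim_\beta\frac kK .$$
Since $K\lesssim_\beta\kappa$, the lemma follows. ∎

### 6.3. Proof of Proposition 6.1

Let $R'\ge K_0^2$ be a power of four, and consider the indices with $K_i\ge2R'a(y_i)$. Group them by the power of two $K$ with $K\le K_i<2K$. Within a group, $a(y_i)\le K/R'$. In particular $K\ge R'$, so $K'=K/\sqrt{R'}\ge K_0$.

Cut the $\ell$-axis into cells of length $R'k/K^2=k/K'^2$. By Lemma 6.5, the $K_i$ of one group in one cell sum to $\lesssim_\beta k/K$. The group occupies at most $2|E_{K'}|K'^2/k$ cells. Its total is therefore $\lesssim_\beta K'|E_{K'}|/\sqrt{R'}$. Lemma 6.3 gives
$$\sum_{i:K_i\ge2R'a(y_i)}K_i\lesssim_\beta Z/\sqrt{R'}. \tag{6.7}$$

The function $be^{-\ell}$ is nondecreasing, so separation gives $\sum_{i:y_i\le u}b(u\wedge y_i^+)\le2b(u)$. Hence $\sum_ia(y_i)\le2A$.

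Let $R_1$ be the least power of four that is at least $RK_0^2$. The indices with $K_i<2R_1a(y_i)$ contribute $\lesssim_\beta R^{5/4}A$. By (6.7), those with $2R'\le K_i/a(y_i)<8R'$ contribute $\lesssim_\beta R'^{-1/4}Z$. Sum over $R'=R_1,4R_1,\dots$. ∎

## 7. Bounding Mean Relevant Work

### 7.1. The drift inequality and small cutoffs

**Lemma 7.1.** *In the $x$-system, for every measurable $\omega\ge0$,*
$$\int\omega(u)\,\varepsilon(u\wedge x)\,\mathbb E[W_u]\,du\le\frac12\int\omega\sigma^2+\mathbb E\Big[\int\omega(u)W_uM_u\,du+\sum_{i\text{ in service}}r_i\,\omega(r_i)\,W_{r_i-}\Big].$$

*Proof.* Remaining sizes are almost surely distinct. The stationary drift of $W_u^2$ is zero, and it has three parts.

- Arrivals contribute $2(k-\varepsilon(u\wedge x))\mathbb E[W_u]+\lambda\mathbb E[S^2;S\le u\wedge x]$.
- Service contributes $-2\mathbb E[W_u(k-M_u)]$.
- Recyclings occur at rate $\lambda\mathbb P(u<S\le x)$, and each adds $u^2+2uW_{u-}$.

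The terms not involving $W$ sum to at most $\sigma^2(u)$. Integrate against $\omega/2$. A job in service passes through levels at unit speed, so the remaining recycling term becomes the stated sum. ∎

**Lemma 7.2.** *In the full system, $\int_0^{x_0}\mathbb E[W_u]u^{-2}du\lesssim A$.*

*Proof.* Take $\omega(u)=\mathbf 1\{u\le x_0\}/(u^2\varepsilon(u))$ in Lemma 7.1. The first term on the right is at most $A/2$.

List the remaining sizes on the servers as $r_1\le\dots\le r_k$, with $\infty$ for an idle server. The quantity inside the expectation is at most
$$Y=\sum_{i<j,\ r_i<\infty}r_i\int_{r_i}^\infty\frac{du}{u^2\,\varepsilon(u\wedge r_j\wedge x_0)} .$$
If $\rho\le1/2$, each summand is at most $2/k$, so $\mathbb E[Y]\le2k\rho\le A$. Otherwise $k\le A$. In all cases $Y\le k^2$, so $\mathbb E[Y;\mathcal G^c]\lesssim1$.

Put $\phi=1/\varepsilon$ and write $\phi(u)=1/k+\int_0^ud\phi$. Since $\sum_{i\le k}(r_i\wedge v)=\int_0^vM_u\,du$,
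$$Y\le k+\int_0^{x_0}M_v\Big(\frac1v\int_0^vM_u\,du\Big)d\phi(v).$$
Balancing work gives
$$\mathbb E[M_v]=k-\lambda\mathbb E[S\wedge v]=v\int_v^\infty\frac{\varepsilon(u)}{u^2}\,du\le\varepsilon(v).$$
By (5.2) and Fubini's theorem,
$$\mathbb E[Y;\mathcal G]\le k+\int_0^\infty\frac{\varepsilon(u)}{u^2}\sigma^2(u)\phi(u)\,du+\int_0^{x_0}(\varepsilon^2+k^{0.6}\varepsilon)\,d\phi .$$
This is at most $k+A+k+k^{0.6}\log k\lesssim A$. ∎

### 7.2. Probes and scores

In Sections 7.2 and 7.3, assume $x_0<\infty$. For $w>0$, let
$$\psi(w)=\sup\{\ell(u):b(u)\le w\}.$$
This is the value of $\ell$ at which $b$ catches up with $w$. The function $\psi$ is nondecreasing, and $\psi(w)\ge\ell(z)$ if $w\ge b(z)$. Since $\ell$ is continuous and $be^{-\ell}$ is nondecreasing,
$$\psi(\zeta w)\ge\psi(w)+\log\zeta\qquad(0<\zeta\le1). \tag{7.1}$$
For $u\ge\max\{z,x_0\}$, we have $b(u)\ge z(\varepsilon(z)/\varepsilon(u)-1)$. With the monotonicity of $be^{-\ell}$, this gives, for $z\ge x_0$,
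$$e^{(\psi(w)-\ell(z))^+}\le\min\big\{\max\{1,w/b(z)\},\ 1+w/z\big\}. \tag{7.2}$$

A *probe* is a triple $(x,z,\eta)$ with $x_0\le z\le x$, $\eta\in\{1,\frac12,\frac14,\dots\}$ and
$$\varepsilon\big(x\wedge(1+\eta)z\big)\ge\varepsilon(z)/2 .$$
With $w=\mathbb E[W^x_z]$, its *score* is
$$\eta^P\,\frac wz\,e^{(\psi(w)-\ell(z))^+/4}.$$
Here $P\ge3$ is an absolute constant, fixed in Case 6 below. The exponential factor will let us charge the work at one cutoff to other cutoffs with a small coefficient.

Let $\Lambda_j$ be the supremum of the scores of probes with $z\in[u_j,u_{j+1})$. Put
$$\Lambda=\sum_{j\ge0}\Lambda_j,\qquad\bar\Lambda_j=\sum_{i=0}^j2^{i-j}\Lambda_i .$$
Then $\sum_j\bar\Lambda_j=2\Lambda$. This is finite, because $\psi\le L$ and $w$ is at most the mean work of the full system.

**Lemma 7.3.** *Let $x\ge x_0$, $j\ge0$ and $w=\mathbb E[W^x_{u_j}]$. If $\xi=\psi(w)-\ell(u_{j+1}\wedge x)\ge0$, then $e^{\xi/4}w/u_j\lesssim\bar\Lambda_j$. Consequently $Z\lesssim A+\Lambda$.*

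*Proof.* If $x<u_{j+1}$, use the probe $(x,x,1)$. Its score is at least $e^{\xi/4}w/x$, which gives the claim.

Otherwise, cover $[u_j,u_{j+1}]$ by the closed subintervals on which $2^d\le\varepsilon(u)/\varepsilon(u_{j+1})\le2^{d+1}$, for $d\ge0$. One of them has length at least $u_j/(2(d+1)^2)$. Its left endpoint $z$ gives a probe with $\eta\ge1/(8(d+1)^2)$. The score of this probe is at least
$$(8(d+1)^2)^{-P}\,2^{d/4}\,e^{\xi/4}\frac w{2u_j}\gtrsim e^{\xi/4}\frac w{u_j}.$$

Finally, $\xi\ge0$ whenever $w\ge b(u_{j+1})$. So $Z_j\lesssim b(u_{j+1})/u_j+\bar\Lambda_j$. Sum over $j$. ∎

**Lemma 7.4.** *Let $(x,z,\eta)$ be a probe, and let $w=\mathbb E[W^x_z]$. Let $0<y<z$ and $0<\beta\le1/2$, and choose $K$ with $H_z(K)=\beta\varepsilon(z)$. Let $J$ count the jobs in service in the $x$-system with remaining size in $(y,2z]$. At least one of the following holds:*

*(i) $w\le400\,b(z)/\eta^2$;*

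*(ii) $\mathbb E[W^x_{(1+\eta/2)z}]\ge\eta w/(64\beta)$;*

*(iii) $\mathbb E[W^x_{2y}]\ge\eta w/64$;*

*(iv) $\mathbb E[(M^z\wedge K)J]\ge2m\,\varepsilon(z)$, where $m=\eta w/(256z)$.*

*Proof.* Put $z'=(1+\eta/4)z$. Let $\widehat W$ be the total remaining size of the $z'$-relevant jobs in service.

Take $\omega=\mathbf 1_{(z,z']}$ in Lemma 7.1. If $M_u>0$, or if a job of remaining size $u$ is in service, then all smaller jobs are in service. At most $M^x_z\le M^z$ servers are idle or serving a job of remaining size above $z$. So the quantity inside the expectation is at most $2zM^z\widehat W$. Using $\sigma^2(2z)\le4\sigma^2(z)$, we obtain
$$w\le4b(z)+\frac{16\,\mathbb E[M^z\widehat W]}{\eta\,\varepsilon(z)}. \tag{7.3}$$
Next,
$$M^z\widehat W\le(M^z-K)^+W^x_{z'}+M^zW^x_y+2z(M^z\wedge K)J .$$

Let $g(r)=r$ on $[0,z']$, let $g$ fall linearly to zero at $(1+\eta/2)z$, and let $g=0$ afterwards. Its Lipschitz constant is at most $5/\eta$. Lemma 5.3 gives
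$$\mathbb E[(M^z-K)^+W^x_{z'}]\le\beta\varepsilon(z)\,\mathbb E[W^x_{(1+\eta/2)z}]+5\sigma^2(z)/\eta .$$
In the same way, $\mathbb E[M^zW^x_y]\le\varepsilon(z)\mathbb E[W^x_{2y}]+\sigma^2(z)$. Hence
$$w\le\frac{100\,b(z)}{\eta^2}+\frac{16\beta}\eta\mathbb E[W^x_{(1+\eta/2)z}]+\frac{16}\eta\mathbb E[W^x_{2y}]+\frac{32z}{\eta\,\varepsilon(z)}\mathbb E[(M^z\wedge K)J].$$
One of these four terms is at least $w/4$. ∎

### 7.3. Summing the scores

**Proposition 7.5.** *For every $R\ge1$, $\Lambda\lesssim R^{5/4}A+R^{-1/4}Z$.*

*Proof.* For each $j\ge0$, choose a probe $(x,z,\eta)$ with $z\in[u_j,u_{j+1})$ and score $s_j\ge\Lambda_j/2$. Apply Lemma 7.4 with $\beta=\beta_1\eta$ and $y=2^{-c}z$.

The absolute constants are chosen in this order: $P$, then $\beta_1$, then an integer $c\ge3$, then a constant $\Gamma\ge1$ used in Case 5. None depends on $R$. Assign each $j$ to the first case that applies.

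**Case 1: (i) holds.** By (7.2) and $P\ge3$, we have $s_j\lesssim b(z)/z$. These scores sum to $\lesssim A$.

In all later cases $w>400b(z)/\eta^2$, so $\xi:=\psi(w)-\ell(z)\ge0$.

**Case 2: $y<x_0$, or $\varepsilon(y)\ge\max\{k^{-2},2\varepsilon(z)\}$.** At most $c$ indices have $y<x_0$. For the others, $\varepsilon$ starts in $[k^{-2},1]$ and at least halves on $(y,z]$. These intervals cover each point at most $c+1$ times. So this case contains $\lesssim\log k$ indices.

By (7.3), $\eta w\le17\,\mathbb E[M^z\widehat W]/\varepsilon(z)$. Since $\widehat W\le2kz$, it follows that $b(z)\le kz$. On the other hand, $b(z)\ge y(\varepsilon(y)/\varepsilon(z)-1)$ and $\varepsilon(y)\ge k^{-2}$. So $\varepsilon(z)\gtrsim k^{-3}$.

Now use $\widehat W\le2\int_0^zM^x_v\,dv$, (5.2) and the bound on $\mathbb P(\mathcal G^c)$. They give $\eta w\le34b(z)+O(k^{0.6}z)$, and hence $\eta w/z\lesssim k^{0.6}$. By (7.2), $s_j\lesssim k^{0.75}$. These scores sum to $\lesssim k\le A$.

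**Case 3: (ii) holds.** The triple $(x,\ x\wedge(1+\eta/2)z,\ \eta/4)$ is a probe, and $\ell$ at its cutoff is at most $\ell(z)+\log2$. Its score is at least $4^{-P}s_j/(128\beta_1)$ and at most $\Lambda_j+\Lambda_{j+1}$. Choose $\beta_1$ so small that the scores in this case sum to at most $\Lambda/12$.

**Case 4: (iii) holds.** Put $i=j-c+2$. Then $i\ge0$, $\;2y\le u_i\le4y$ and $u_{i+1}\le z$. The value $w'=\mathbb E[W^x_{u_i}]$ satisfies $w'\ge\eta w/64\ge b(z)$. By (7.1),
$$\psi(w')-\ell(u_{i+1})\ge\max\{0,\ \xi+\log(\eta/64)\}.$$
Lemma 7.3 gives $s_j\lesssim2^{-c}\bar\Lambda_i$, with a constant that depends only on $P$. Choose $c$ so large that these scores sum to at most $\Lambda/12$.

In the two remaining cases, (iv) holds. We have $J\le M^y$ and $(M^z\wedge K)J\le mM^z+K(J-m)^+$. Therefore
$$K\,H_y(m)\ge m\,\varepsilon(z)\qquad\text{and}\qquad K\,\mathbb E[J]\ge m\,\varepsilon(z). \tag{7.4}$$
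Put
$$\zeta=\frac{my}{24w}=\frac{2^{-c}\eta}{6144},\qquad\mu=\frac\Gamma\zeta .$$

**Case 5: $m>4\mu K$.** We show that these scores are dominated by the scores of other probes.

By (7.4), $\varepsilon(y)\ge H_y(m)\ge4\mu\varepsilon(z)$. Since Case 2 does not apply, $\varepsilon(y)<k^{-2}$. Choose $x'\in(y,z)$ with $\varepsilon(x')=\mu\varepsilon(z)$, and put $\gamma=\varepsilon(x')/\varepsilon(y)$.

Lemma 5.4, applied to $y<x'$, gives $M^{x'}\ge(M^y-U)^+-(M^y-M')$. By Harris's inequality,
$$2\varepsilon(x')\ge\mathbb E[(M^y-m)^+;U\le m]\ge H_y(m)\,\mathbb P(U\le m)\ge4\varepsilon(x')\,\mathbb P(U\le m).$$
Thus $\mathbb E[U]\ge m/2$. Put $w_i=\mathbb E[W^{x'}_{u_i}]$ for $i\in\mathbb Z$. The second bound of Lemma 5.4 gives
$$\sum_{i:\,u_i>\gamma y}w_i/u_i\ge m/2 .$$

Set $\tau_i=\zeta w$ if $u_{i+1}>y$, and $\tau_i=\gamma\zeta w$ otherwise. Then $\sum_{u_i>\gamma y}\tau_i/u_i\le6\zeta w/y=m/4$. So the set $I=\{i:w_i>\tau_i\}$ satisfies
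$$\sum_{i\in I}w_i/u_i\ge m/4. \tag{7.5}$$

The set $I$ contains no negative index. To see this, note that
$$\tau_i\ge\gamma\zeta b(z)=\Gamma\sigma^2(z)/\varepsilon(y)\ge k^2\sigma^2(z).$$
Also $\sigma^2(z)\ge x_0(1-\varepsilon(z))\ge x_0/2$. For $i<0$, (3.3) then gives $w_i\le\sigma^2(z)/2+kx_0/2\le k^2\sigma^2(z)$.

We have $\ell(x')=\ell(z)-\log\mu$ and $\log\gamma=\ell(y)-\ell(x')$. By (7.1), every $i\in I$ satisfies
$$\psi(w_i)-\ell(u_{i+1}\wedge x')\ge\xi+\log\Gamma+\big(\ell(y)-\ell(u_{i+1})\big)^+ .$$
For $i>j+1$ we have $w_i=w_{j+1}$, so those terms of (7.5) sum to at most the term $i=j+1$. Since $s_j\le256\,m\,e^{\xi/4}$, Lemma 7.3 gives
$$s_j\lesssim\Gamma^{-1/4}\sum_{i=0}^{j+1}e^{-(\ell(y)-\ell(u_{i+1}))^+/4}\,\bar\Lambda_i ,$$
with a constant that depends only on $P$.

Now fix $i$ and sum its coefficients over the indices $j$ in this case. At most $c+2$ indices $j\ge i-1$ have $y<u_{i+1}$. For the others, note that $\ell(z)-\ell(y)\ge1$. Within each residue class of $j$ modulo $c+1$, the intervals $(y,z]$ are disjoint, so the values $\ell(y)$ differ by at least $1$. The coefficients therefore sum to $O(c)$. Choose $\Gamma$ so large that the scores in this case sum to at most $\Lambda/12$.

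**Case 6: $m\le4\mu K$.** With (7.4), this gives
$$\frac wz\lesssim\eta^{-2}K\Delta_j,\qquad\Delta_j=\min\Big\{1,\frac{\mathbb E[J]}{\varepsilon(z)}\Big\}. \tag{7.6}$$

We first show that $\sum\Delta_j\lesssim1$ over the indices whose $\ell(z)$ lies in a given unit interval. Let $z_*$ be the least of their cutoffs. All but $c+1$ of them have $y\ge z_*$. By Little's law, $\mathbb E[J]\le\lambda\int_y^{2z}\mathbb P(S>u)\,du$. The intervals $(y,2z]$ cover each point at most $c+2$ times, and
$$\lambda\int_{z_*}^\infty\mathbb P(S>u)\,du\le\varepsilon(z_*)\le e\,\varepsilon(z).$$
This proves the claim.

Now fix $\eta$, and hence $\beta$. Each pair $(z,K)$ is wide. Partition the $\ell$-axis into unit intervals, and in each keep one index whose $Ke^{\xi/4}$ is at least half the supremum there. By (7.6), the scores with this value of $\eta$ sum to
$$\lesssim\eta^{P-2}\sum_{\rm kept}Ke^{\xi/4}.$$

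At most $D_0+2$ kept indices have $\ell(z)>L-D_0$. For them $\xi\le D_0$, so by (6.1) they contribute $\lesssim_\beta k\le A$ to the last sum.

The other kept indices split into $\lceil D_0\rceil+1$ separated families. Each of them satisfies
$$e^\xi\lesssim_\beta\max\{1,K/a(z)\}.$$
This is immediate if $\xi\le\log(4/\beta)$. Otherwise, the definition of $\psi$ and the monotonicity of $be^{-\ell}$ give $b(z^+)\le(4/\beta)e^{-\xi}w$. Then use $a(z)\le b(z^+)/z$ and (7.6).

Proposition 6.1 now shows that the scores with this value of $\eta$ sum to
$$\lesssim\eta^{P-2-p}\big(R^{5/4}A+R^{-1/4}Z\big).$$
The exponent $p$ is absolute and does not depend on $P$, $\beta_1$, $c$ or $\Gamma$. Take $P=p+3$ and sum over $\eta$.

Adding the six cases gives $\Lambda/2\le\Lambda/4+O(R^{5/4}A+R^{-1/4}Z)$. Since $\Lambda<\infty$, the proposition follows. ∎

### 7.4. Proof of Theorem 4.1

First let $S$ be regular. If $x_0=\infty$, WINE and Lemma 7.2 give $\mathbb E[N]\lesssim A$. Otherwise, Lemma 7.3 and Proposition 7.5 give
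$$Z\lesssim R^{5/4}A+R^{-1/4}Z .$$
Since $Z<\infty$, a large absolute choice of $R$ gives $Z\lesssim A$. By WINE and Lemma 7.2,
$$\mathbb E[N]\le\int_0^{x_0}\frac{\mathbb E[W_u]}{u^2}\,du+\sum_{j\ge1}Z_j\lesssim A .$$
By Lemma 5.1(a), the system started empty satisfies $\mathbb E[N(t)]\lesssim A$ at every time $t$. That part of the lemma is deterministic and does not use regularity.

Next let $S$ be bounded. Add an independent uniform variable on $[\delta,2\delta]$ to each size. For small $\delta$, the new distribution is regular and the load remains below $1$. By Lemma 5.1(a), this change can only increase $N(t)$. As $\delta\downarrow0$, the new value of $A$ converges to the old one by dominated convergence. So the bound holds for bounded $S$.

For general $S$, discard the jobs larger than $x$. This does not increase $A$, and $N(t)$ increases to its untruncated value as $x\to\infty$. Hence $\sup_t\mathbb E[N(t)]\lesssim A$ for every $S$. Divide by $\lambda$ and apply (3.2). ∎

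## 8. Discussion on Generalization

The constant in Theorem 4.1 comes from several nested choices of large constants. For the systems with two to five servers studied in [12], the numerical comparisons there remain far more informative. The theorem shows that the gap stays bounded as $k$, $\rho$ and $S$ vary together. It does not claim that the ratio tends to $1$ in any limit.

The proof uses Poisson arrivals through Lemma 5.2, Mecke's formula and Harris's inequality. It uses known sizes through the ordering in Lemma 5.1. We do not know whether the theorem extends to renewal arrivals, or to the multiserver Gittins policy with unknown sizes.

## 9. Conclusion

In the preemptive M/G/k with known sizes and $\rho<1$, no policy improves on the mean response time of SRPT-$k$ by more than an absolute constant factor. The optimum is within such a factor of the larger of the mean service time and the pooled SRPT response time. The main remaining problem is to determine the exact worst-case ratio.
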